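# Multi-task learning with latent task groups: polynomial-time transfer and a statistical query barrier to finding the groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent task grouping places the tasks near $K$ unknown subspaces of dimension $r$ in $\mathbb R^d$. The usual plan is to find these subspaces and then learn each task inside one of them. We show that the benefit can be obtained without the first step. Our algorithms assume only independently drawn tasks and examples, and a bound on fourth moments. They approximate the vector $\mathbb E[yx]$ of each task, which is its least-squares model when the inputs are isotropic.

For every fixed $\gamma>0$, we give a learner that uses $\mathrm{poly}(d,K,1/\varepsilon)$ tasks and time, and $r^{1/2+\gamma}\,\mathrm{poly}(1/\varepsilon,\log dK)$ examples per task. It gives a new task its own $r$-dimensional subspace, whose expected squared error is within an additive $\varepsilon$ of that of the best of the $K$ subspaces. No separation or incoherence is needed, and the exponent $1/2$ is optimal for the new task.

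Finding the groups behaves differently. A shared list of subspaces, with dimensions inflated by $K^{1/t}\mathrm{poly}(1/\varepsilon)$, can be computed with $(dK/\varepsilon)^{O(t)}$ tasks and time. For statistical query algorithms with polynomial resources, an inflation of $K^{\Omega(1)}$ is necessary in the worst case, even at constant accuracy and without noise.

**Keywords:** Multi-task learning; Group structure; Negative transfer; Statistical queries

## 1. Introduction

Multi-task learning (MTL) makes up for scarce data in each task by pooling many tasks. The gain is well understood when all target models lie in one subspace of dimension $r$: once that subspace is known, a task has $r$ parameters in place of $d$. If the tasks instead form $K$ groups, each with its own subspace, a single representation may need $Kr$ dimensions. Every task then pays for groups to which it is unrelated, which is a form of negative transfer.

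Task grouping is the standard remedy. Kang et al. [1] partition the tasks into low-dimensional groups, and Kumar and Daumé III [2] let the groups overlap. Our starting point is the work of Zhong et al. [3], who seek an efficient method with guarantees that identifies the latent grouping without prior knowledge of it. They factor the matrix of models as $W=MS$, with $M$ a full orthonormal basis. After $M$ is eliminated, their penalty combines $\|W\|_*$ and $\|W^\top W\|_F^2$, so it depends only on the singular values of $W$. Their bound involves the total number of basis tasks in use, rather than the number within a group.

Two questions remain. Can an efficient learner *use* arbitrary unknown groups as well as an oracle that knows them? Can it *find* them? For independently drawn tasks with bounded fourth moments, we obtain the following answers.

- **Using the groups takes polynomial time.** After training, about $r^{1/2+\gamma}$ examples of a new task yield a personal orthonormal basis, up to factors polynomial in $1/\varepsilon$ and $\log dK$. For each $p\le r$, its first $p$ vectors approximate the task as well as any group subspace of dimension $p$, up to an additive $\varepsilon$ (Theorem 1). The exponent $1/2$ cannot be lowered (Theorem 2).
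- **The oracle risk is matched with leading constant one.** In Gaussian regression with bounded signal and noise, these examples are the only extra cost of coming within $\varepsilon$ of oracle least squares (Corollary 1). They number $o(r)$ when $1/\varepsilon$ and $\log dK$ are $r^{o(1)}$.
- **Finding the groups has a price.** A shared list of subspaces can be found in polynomial time if their dimension is inflated by $K^{1/t}\mathrm{poly}(1/\varepsilon)$ for a constant $t$ (Theorem 3). In the statistical query model, a polynomial inflation is unavoidable, even when the latent basis is known (Theorem 4).

The first result rests on the following observation. Estimating a model $w$ inside a subspace $U$ takes about $r$ examples, but estimating its energy $w^\top P_Uw$ takes only about $\sqrt r$. We therefore learn a matrix that predicts the energies of a task, without learning the task itself. A slack of $r^\gamma$ in the sample size then exposes groups of mass $1/K$ in moments of order $O_\gamma(1+\log K/\log r)$. This order is low enough for the moments to be compressed to polynomial size.

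Section 2 reviews earlier work and Section 3 formulates the two goals. Section 4 presents the algorithms, Section 5 states the bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Related work

Learning one shared subspace has been studied through convex feature learning [4], moment estimators [5], trace norm regularization with scarce data [6] and minimax analysis [7]. Applied to grouped tasks, these results depend on the dimension of the sum of the group subspaces.

Among methods with several groups, those of [1,2] optimize nonconvex objectives. The bounds of Maurer et al. [8] for multi-task sparse coding also concern a global minimizer of a nonconvex problem. Hazan and Ma [9] compete with a dictionary of $K$ atoms without recovering it, in polynomial time, with a factor $K^{1/t}$ in the code length. Denevi et al. [10] let the representation depend on side information about the task, within a prescribed function class. We share with [9,10] the idea of bypassing recovery.

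More is known when each group is a single vector. Kong et al. need some tasks with about $\sqrt K$ examples [11], or logarithmically many examples and quasi-polynomial time [12]. Diakonikolas et al. [13] use $K^{\delta}$ examples per task in polynomial time. They allow adversarial tasks and obtain error proportional to the noise, which we do not. Polynomial-time algorithms for finite mixtures appear in [14–16]. A group that fills an $r$-dimensional subspace would need exponentially many components in these models. We know of no published polynomial-time guarantee that matches the oracle for an arbitrary union of subspaces.

Several of our tools are borrowed.

- Nested compression of tensor powers is due to Liu and Li [14] and was generalized by Diakonikolas and Kane [15]. We compress relative to the noise of the features, and we need no bound on the rank of the moments.
- Estimating a quadratic functional from square-root many examples appears, for instance, in Kong and Valiant [17].
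- Our update is matrix exponentiated gradient [18], used as in online learning of quantum states [19]. The loop that searches for badly served subpopulations resembles multicalibration [20].
- Algorithm 3 reweights by products of linear forms, as in [21], and uses data points as seeds, as in [22].
- Theorem 4 uses a planted constraint satisfaction problem [23] built from a code, as in [24], and the correlation method of [25].

## 3. Formulation

A task is a distribution of examples $(x,y)\in\mathbb R^d\times\mathbb R$. Tasks are drawn independently from an unknown population $\mu$, and the examples of a task are independent given the task. Its target model is $w=\mathbb E[yx]$. If $\mathbb E[xx^\top]=I$, then $w$ minimizes the squared loss, and the excess loss of a vector $v$ is $\|v-w\|^2$. The labels may be real or binary.

For a subspace $U$ with orthogonal projection $P_U$, write $\mathrm{err}(w,U)=\|w-P_Uw\|^2$. Fix a rank bound $1\le r\le d$ and numbers $\varepsilon,\alpha\in(0,1/2]$.

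**Using the groups.** A trained learner maps a few examples of a new task to an orthogonal matrix $M$. Let $V_p$ be the span of its first $p$ columns. We require that for every subspace $U$ of dimension $p\le r$,
$$\Pr\big[\mathrm{err}(w,V_p)>\mathrm{err}(w,U)+\varepsilon\big]\le\alpha. \tag{1}$$
The probability is over the new task, its examples and the learner's randomness.

**Finding the groups.** The learner outputs one list $\mathcal V$ of subspaces, shared by all tasks. We require that for every subspace $U$ of dimension at most $r$,
$$\Pr_{\mu}\Big[\min_{V\in\mathcal V}\mathrm{err}(w,V)>\mathrm{err}(w,U)+\varepsilon\Big]\le\alpha. \tag{2}$$

Neither goal assumes that groups exist. Suppose that $\|w\|\le1$ and take $\alpha=\varepsilon/K$. By a union bound, (1) implies that for all subspaces $U_1,\dots,U_K$ of dimension at most $r$,
$$\mathbb E\,\mathrm{err}(w,V_r)\le\mathbb E\min_g\mathrm{err}(w,U_g)+2\varepsilon. \tag{3}$$
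The same holds for the list in (2). The subspaces may overlap in any way. Moreover, a group of mass $a$ has all but a fraction $\alpha/a$ of its members served, whatever the other tasks are.

We count arithmetic operations, and treat Gaussian sampling and eigendecomposition as exact.

## 4. Optimization and analysis

### 4.1. Personal bases

Fix $\gamma\in(0,1/2)$ and put $\ell=\ln(d/(\alpha\varepsilon))$. The main parameters are
$$A=(r\ell/\varepsilon)^{\gamma/3},\quad \kappa=\frac{\varepsilon^2}{24A},\quad m=\Big\lceil\frac{8\sqrt r}{\kappa}\Big\rceil,\quad J=\Big\lfloor\frac{200\ln(1+d)}{\kappa}\Big\rfloor+1,\quad q=\Big\lceil\frac{\ln(8J/\alpha)}{\ln A}\Big\rceil.$$
Here $J$ is the number of stages and $q$ is the largest tensor order. The auxiliary parameters are
$$\rho=\frac\kappa r,\quad \zeta=\frac{\kappa^q}{16q^2},\quad \pi_0=\frac{(\rho/3)^q}{4},\quad \beta=\min\Big\{\frac{\pi_0}2,\frac\alpha{2J}\Big\},\quad h=2^{21}q,\quad s=\lceil\log_2(2/\beta)\rceil.$$

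Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the trace inner product. Each task keeps a matrix $X\succeq0$ of trace at most one, meant to imitate $ww^\top$. The *state* of the task is the pair consisting of the task and $X$. Its *residual* is $Y=ww^\top-X$.

A *sketch* is a vector $z=m^{-1}\sum_{i\le m}y_ix_i+m^{-1/2}g$, formed from $m$ fresh examples and an independent $g\sim N(0,I)$. A *probe* is the unbiased estimate
$$\hat Y=\tfrac12(zz'^\top+z'z^\top)-X$$
of $Y$, formed from two fresh sketches.

A *test* is a matrix $B\in\mathbb S$ with $\|B\|_{\rm op}\le1$ and $\|B\|_F^2\le r$. Define
$$\mathrm{gain}(B)=\langle B,Y\rangle-\mathrm{tr}(XB^2),\qquad N(F)=\|Fw\|^2+\mathrm{tr}(XF^2)+\|F\|_F^2/r.$$
A matrix $F\in\mathbb S$ is a *witness* if $\langle F,Y\rangle^2>\kappa N(F)/8$. A witness becomes a test of positive gain after rescaling and clipping, where $\mathrm{clip}$ truncates each eigenvalue to $[-1,1]$.

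Candidate witnesses come from tensors learned on other tasks. For $T\in\mathbb S^{\otimes k}$ and independent probes $\hat Y_1,\dots,\hat Y_k$, let $F_T\in\mathbb S$ be the contraction of the first $k-1$ slots of $T$ with $\hat Y_1,\dots,\hat Y_{k-1}$. Put
$$\hat T=\langle F_T,\hat Y_k\rangle,\qquad \bar T=\langle T,Y^{\otimes k}\rangle.$$
The tensor $T$ is shared, but the matrix $F_T$ depends on the data of the task.

**Algorithm 1.** Personal basis.

**Require:** lists of tensors $\mathcal T_1,\dots,\mathcal T_J$; examples of one task.

Set $H=0$. For each stage $j=1,\dots,J$:

1. Set $X=e^H/(1+\mathrm{tr}\,e^H)$. Let $M$ contain its eigenvectors in decreasing order of eigenvalue, and let $P_p$ project onto the first $p$ of them.
2. Draw $s$ independent $q\times h$ arrays of probes. The *candidates* are $P_1,\dots,P_r$ and the matrices $F_T$ for $T\in\mathcal T_j$. For $T$ of order $k$, use every array and every choice of one probe from each of its first $k-1$ rows.
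3. For each candidate $F\ne0$, form the tests $\mathrm{clip}(\pm2^iF/\|F\|_F)$ for all integers $i$ with $\kappa/30\le2^i\le\sqrt r$.
4. Estimate their gains by median of means on one further set of probes. Fix its size in advance so that, for any list of length at most $2/\pi_0+1$, all estimates are within $\kappa/200$ with probability at least $1-\beta/2$.
5. If every estimate is below $\kappa/100$, **stop** and return $M$. Otherwise add the test with the largest estimate to $H$.

If no stage stops, return any basis.

The lists are trained one stage at a time. Given the earlier lists and the current list $\mathcal T_j$, let $\nu(\mathcal A)$ be the probability that a fresh task reaches stage $j$ in a state belonging to $\mathcal A$ and stops there. Thus $\nu$ has total mass at most one. On $\mathbb S^{\otimes k}$ define three quadratic forms, with inner expectations taken over fresh probes:
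$$\mathsf S_k(T)=\int\bar T^2\,d\nu,\qquad \mathsf Q_k(T)=\int\mathbb E\hat T^2\,d\nu+\rho^k\|T\|^2,$$
$$\mathsf D_k(T)=\int\mathbb E\big[\langle F_T,Y\rangle^2-\kappa N(F_T)\big]\,d\nu.$$
The form $\mathsf D_k$ detects tensors that produce witnesses. The other two determine which tensors carry enough signal to be kept.

**Algorithm 2.** Training.

For $j=1,\dots,J$, start with $\mathcal T_j=\emptyset$. Repeat the following search with the current $\nu$, adding each returned tensor to $\mathcal T_j$, until the search returns nothing.

*Search.* Set $\mathcal R_0=\mathbb R$. For $k=1,\dots,q$:

1. On $\mathcal E_k=\mathcal R_{k-1}\otimes\mathbb S$, compute estimates $\tilde{\mathsf S}_k,\tilde{\mathsf Q}_k,\tilde{\mathsf D}_k$ from fresh tasks, each with error at most $\zeta\rho^k\|T\|^2$ for all $T\in\mathcal E_k$.
2. If some unit $T\in\mathcal E_k$ has $\tilde{\mathsf D}_k(T)\ge\rho^k/2$, return it.
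3. Otherwise let $\mathcal R_k$ be the span of the generalized eigenvectors of $\tilde{\mathsf S}_k$ relative to $\tilde{\mathsf Q}_k$ with eigenvalue above $4\zeta$.

If all $q$ steps finish, return nothing.

No tensor is written out in full. An orthonormal basis of $\mathcal R_k$ is stored in the coordinates of $\mathcal R_{k-1}\otimes\mathbb S$, so contractions with probes can be evaluated one slot at a time.

### 4.2. Shared lists

Fix an integer $t\ge1$ and put $R=\lceil80\,r\,\alpha^{-1/t}\varepsilon^{-2}\rceil$. If $R\ge d$, output $\{\mathbb R^d\}$. Otherwise proceed as follows.

**Algorithm 3.** Shared list of subspaces.

Start with the list containing only the zero subspace. Repeat $\lfloor2/(\alpha\varepsilon)\rfloor+1$ times:

1. Draw $n_1=\mathrm{poly}(d/(\alpha\varepsilon))$ tasks. For each, average $yx$ over $R$ examples to obtain a *seed* $z$.
2. Grow a tree of depth $t$ whose root has the weight function $f\equiv1$. At each node of depth less than $t$, estimate $C_f=\mathbb E_\mu[f(w)ww^\top]$ within $R^{-t}/4$ in operator norm.
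3. Let $\Pi$ project onto the top $R$ eigenvectors of this estimate, and add its range to the list. Give the node one child for each seed $z$, with weight function $f(w)\langle(I-\Pi)z,w\rangle^2$.

## 5. Performance bound

**Assumption 1.** Every task satisfies $\mathbb E(y\langle x,u\rangle)^4\le1$ for all unit vectors $u$.

Any other constant can be reduced to one by rescaling the labels. The assumption gives $\|w\|\le1$ and places no restriction on the arrangement of the tasks.

**Theorem 1.** *Fix $\gamma\in(0,1/2)$ and let Assumption 1 hold. With probability at least $1-\alpha$ over the training tasks, Algorithms 1 and 2 achieve (1) simultaneously for all subspaces $U$ of dimension at most $r$. They use $(d/(\alpha\varepsilon))^{O_\gamma(1)}$ tasks and time. Each task, in training or afterwards, supplies at most*
$$n_0=O_\gamma\Big(r^{1/2+\gamma}\,\varepsilon^{-7}\ln^5\frac{d}{\alpha\varepsilon}\Big)$$
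*examples.*

Only upper bounds on the number and the ranks of the groups are needed, since one basis serves every rank $p\le r$.

**Corollary 1.** *Suppose that every task has $x\sim N(0,I)$ and $y=\langle w,x\rangle+\xi$, where $\|w\|\le1$ and $\xi\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma\le1$. Let $n\ge2r+1$. Write $\mathrm{risk}_n(w,U)$ for the expected squared error of least squares within $U$ on $n$ examples. There is a learner that uses $(dK/\varepsilon)^{O_\gamma(1)}$ training tasks and training time, and*
$$n+O_\gamma\big(r^{1/2+\gamma}\varepsilon^{-7}\ln^5(dK/\varepsilon)\big)$$
*examples of a new task, such that, with probability at least $0.99$ over training,*
$$\mathbb E\|\hat w-w\|^2\le\inf_{\dim U_1=\dots=\dim U_K=r}\ \mathbb E\min_g\mathrm{risk}_n(w,U_g)+\varepsilon.$$

The oracle on the right knows the best $K$ subspaces and the best one for each task. The next result shows that square-root many examples are needed to choose a subspace, even when there are two groups and both are known.

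**Theorem 2.** *For every $r$ there is a population as in Corollary 1, supported on two orthogonal $r$-dimensional subspaces, with the following property. Any rule that knows the population and chooses an $r$-dimensional subspace $V$ from at most $\sqrt r/100$ examples of a task has $\mathbb E\,\mathrm{err}(w,V)\ge0.15$.*

We now turn to finding the groups.

**Theorem 3.** *Let Assumption 1 hold and let $t\ge1$. With probability at least $1-\alpha$, Algorithm 3 outputs a list of subspaces of dimension at most $R=\lceil80r\alpha^{-1/t}\varepsilon^{-2}\rceil$ that satisfies (2). The length of the list, the number of tasks and the time are $(d/(\alpha\varepsilon))^{O(t)}$. Each seed task supplies $R$ examples, and every other task at most $2t$.*

A *statistical query* of tolerance $\tau$ [26] is a function $\varphi:\mathbb R^d\to[-1,1]$, answered by any number within $\tau$ of $\mathbb E_\mu\varphi(w)$. These queries see the exact task vectors. When the law of the examples is a known function of $w$, they also cover queries about any number of examples from one task.

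**Theorem 4.** *There is an absolute constant $r_0$ such that the following holds. Let $\Delta$ be a prime, let $1\le k<\Delta$, and let $r\ge\max\{\Delta^{24},r_0\}$ be a multiple of $\Delta$. Put $d=\Delta r$ and $K=\Delta^k$. Consider a randomized algorithm that makes at most $\exp(r^{1/3})$ queries of tolerance $2r^{-k/16}$ and outputs a list $\mathcal V$ of at most $e^{\Delta/50}/4$ subspaces of dimension at most $\Delta r/4$.*

*Then there are valid answers and a population of unit vectors, which is a uniform mixture of $K$ groups lying exactly in $r$-dimensional coordinate subspaces, such that with probability at least $0.99$,*
$$\mathbb E_\mu\min_{V\in\mathcal V}\mathrm{err}(w,V)\ge\tfrac14.$$

To compare the last two theorems, take $r=K=\Delta^k$ with $\Delta$ large and $24\le k\le\Delta^{1/3}$. Theorem 3 with $t=2k$ reaches any fixed accuracy with inflation below $K^{1/k}/4$, using $d^{O(k)}$ tasks. By Theorem 4, reaching error below $1/4$ at that inflation and list size takes tolerance $d^{-\Omega(k)}$ or more than $\exp(r^{1/3})$ queries. The exponents agree up to a constant factor, although Algorithm 3 reads individual seeds and is not itself a statistical query algorithm.

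Taking $k$ to be a large constant shows that statistical query algorithms with polynomial resources need inflation $K^{\Omega(1)}$. In contrast, Algorithm 2 only estimates means of variables with polynomially bounded variance. After truncation, these are statistical queries of inverse polynomial tolerance. Using and finding the groups are therefore separated within one model.

## 6. Conclusion

Under a fourth-moment bound, arbitrary latent task groups can be used in polynomial time, with no inflation of the rank and with nearly square-root many examples spent on choosing a representation. Listing the groups is possible with a polynomial inflation of the rank, and efficient statistical query algorithms cannot avoid such an inflation. Personal representations thus have a provable computational advantage over explicit grouping in that model.

The results are theoretical: the polynomials are large, and we report no experiments. The accuracy is additive, and its reading as excess risk needs isotropic inputs. We leave open the optimal dependence on $\varepsilon$ and whether the factor $r^\gamma$ can be removed.

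## Appendix A. Proofs of Theorem 1 and Corollary 1

We first give four lemmas. In Lemmas 1, 2 and 4 the state is fixed.

**Lemma 1.** *(a) We have $\|Y\|_F^2\le2$ and $\mathbb E\langle F,\hat Y\rangle^2\le3\|F\|_F^2$ for all $F\in\mathbb S$. Every test $B$ has $\mathrm{Var}\langle B,\hat Y\rangle\le\kappa$.*

*(b) If $V$ takes values in a Hilbert space and is affine in each of $i$ independent sketches, then $\mathbb E\|V\|^4\le256^i(\mathbb E\|V\|^2)^2$.*

**Proof.** Write $z=w+\xi$. Assumption 1 and the added Gaussian give $I/m\preceq\mathbb E\xi\xi^\top\preceq2I/m$. The three terms of
$$\langle F,\hat Y-Y\rangle=w^\top F\xi'+\xi^\top Fw+\xi^\top F\xi'$$
are uncorrelated. Hence
$$\mathrm{Var}\langle F,\hat Y\rangle\le4\|Fw\|^2/m+4\|F\|_F^2/m^2.$$
This is at most $\|F\|_F^2$ in general, and at most $\kappa/2+\kappa^2/16\le\kappa$ for a test. Also $\|Y\|_F^2\le\|w\|^4+\|X\|_F^2\le2$. This proves (a).

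For a unit $u$, the centered sample average in $\langle\xi,u\rangle$ has fourth moment at most $(16m+3m^2)/m^4\le19/m^2$. Therefore
$$\|\langle\xi,u\rangle\|_{L^4}\le(19^{1/4}+3^{1/4})m^{-1/2}\le3.5\,\|\langle\xi,u\rangle\|_{L^2}.$$
Since $\sqrt{1+3.5^2}<4$, every real affine function of $z$ has $L^4$ norm at most four times its $L^2$ norm. If $V$ has coordinates $V_a$, then
$$\Big\|\sum_aV_a^2\Big\|_{L^2}\le\sum_a\|V_a\|_{L^4}^2\le16\,\mathbb E\|V\|^2,$$
which is the case $i=1$.

For the induction step, fix the last sketch and apply the hypothesis to the others. The conditional expectation of $\|V\|^2$ is the squared norm of a Hilbert-valued affine function of the last sketch, so the case $i=1$ finishes the proof. □

By independence, (a) gives $\mathbb E\|F_T\|_F^2\le3^{k-1}\|T\|^2$ for $T$ of order $k$. Hence
$$\mathbb E\langle F_T,Y\rangle^2\le3^k\|T\|^2. \tag{A.1}$$

**Lemma 2.** *(a) If a candidate is a witness, one of its tests has gain at least $\kappa/60$.*

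*(b) The potential $\Psi(H)=\ln(1+\mathrm{tr}\,e^H)-w^\top Hw$ is nonnegative, and $\Psi(H+B)\le\Psi(H)-\mathrm{gain}(B)$ for every test $B$.*

**Proof.** Put $c=\sqrt{\kappa/8}$. We have $\|F\|_F^2/r\le N(F)\le3\|F\|_F^2$. So one of the rescalings $G=\pm2^iF/\|F\|_F$ in Algorithm 1 satisfies $N(G)=\eta^2$ with $\eta\in[c/5,2c/5]$, and $\langle G,Y\rangle\ge c\eta$. Let $B=\mathrm{clip}(G)$. For real $x$ we have $|x-\mathrm{clip}(x)|\le x^2/4$ and $\mathrm{clip}(x)^2\le x^2$. Thus
$$\mathrm{gain}(B)\ge c\eta-\tfrac14\langle G^2,ww^\top+X\rangle-\mathrm{tr}(XG^2)\ge c\eta-\tfrac54\eta^2\ge\tfrac3{20}c^2\ge\kappa/60.$$

For (b), $\ln(1+\mathrm{tr}\,e^H)\ge\max\{0,\lambda_{\max}(H)\}\ge w^\top Hw$. Next use the Golden–Thompson inequality $\mathrm{tr}\,e^{H+B}\le\mathrm{tr}(e^He^B)$ and the bound $e^B\preceq I+B+B^2$. They give
$$\Psi(H+B)-\Psi(H)\le\ln\big(1+\mathrm{tr}(XB)+\mathrm{tr}(XB^2)\big)-w^\top Bw\le-\mathrm{gain}(B).\qquad\square$$

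Call a state *good for $T$* if $\mathbb E\langle F_T,Y\rangle^2>\kappa\,\mathbb EN(F_T)$. The next lemma is the main step.

**Lemma 3.** *Suppose that the estimates in a search have the stated accuracy.*

*(a) Each space constructed has $\dim\mathcal R_k\le(2/\rho)^k/\zeta$.*

*(b) If the search returns $T$, the states good for $T$ have $\nu$-mass at least $\pi_0$.*

*(c) If it returns nothing, then every orthogonal projection $P$ of rank at most $r$ satisfies $\nu\{|\langle P,Y\rangle|\ge\varepsilon/2\}\le\alpha/(2J)$.*

**Proof.** We have $\mathsf Q_k(T)\ge\rho^k\|T\|^2$ and $\zeta\le1/5$. Hence $0.8\,\mathsf Q_k\le\tilde{\mathsf Q}_k\le1.2\,\mathsf Q_k$ on $\mathcal E_k$.

(a) For $T\in\mathcal R_k$,
$$\mathsf S_k(T)\ge4\zeta\tilde{\mathsf Q}_k(T)-\zeta\rho^k\|T\|^2\ge\zeta\rho^k\|T\|^2.$$
The trace of $\mathsf S_k$ on all of $\mathbb S^{\otimes k}$ is $\int\|Y\|_F^{2k}d\nu\le2^k$. This bounds the dimension.

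(b) The returned unit tensor has $\mathsf D_k(T)\ge\rho^k/4$. The integrand of $\mathsf D_k(T)$ is nonpositive outside the good states, and it is at most $3^k$ by (A.1). So the good states have mass at least $(\rho/3)^k/4\ge\pi_0$.

(c) Since nothing is returned, $\mathsf D_k(T')\le\rho^k\|T'\|^2$ on $\mathcal E_k$ for every $k\le q$. Take $T'=T\otimes P$ with $T\in\mathcal R_{k-1}$. Then $F_{T'}=\hat TP$. Since $N(P)\le3$ and $\|P\|_F^2\le r$,
$$\int\mathbb E\hat T^2\,\langle P,Y\rangle^2d\nu\le3\kappa\int\mathbb E\hat T^2d\nu+\rho^kr\|T\|^2.$$
The last probe is independent of $\hat T$ given the state, and $\mathbb E\langle P,\hat Y\rangle^2\le\langle P,Y\rangle^2+\kappa$ by Lemma 1. As $\rho r=\kappa$, we obtain
$$\mathsf Q_k(T\otimes P)\le4\kappa\int\mathbb E\hat T^2d\nu+2\kappa\rho^{k-1}\|T\|^2\le4\kappa\,\mathsf Q_{k-1}(T). \tag{A.2}$$
For order zero, we read $\hat T=\bar T=T\in\mathbb R$.

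For $T\in\mathcal E_k$, let $T^\circ$ be its projection onto $\mathcal R_k$, orthogonal with respect to $\tilde{\mathsf Q}_k$. Both $T^\circ$ and $T-T^\circ$ have $\tilde{\mathsf Q}_k$-value at most $\tilde{\mathsf Q}_k(T)$. Moreover, $T-T^\circ$ lies in the span of the generalized eigenvectors with eigenvalue at most $4\zeta$. Therefore
$$\mathsf Q_k(T^\circ)\le1.5\,\mathsf Q_k(T),\qquad \mathsf S_k(T-T^\circ)\le(4+1.25)\,\zeta\,\tilde{\mathsf Q}_k(T)\le7\zeta\,\mathsf Q_k(T). \tag{A.3}$$

Define $T_0=1$ and $T_k=(T_{k-1}\otimes P)^\circ$. These tensors are used only in the analysis. Since $\mathsf Q_0(T_0)\le2$, (A.2) and (A.3) give
$$\mathsf Q_k(T_k)\le2(6\kappa)^k,\qquad \big\|\bar T_k-\bar T_{k-1}\langle P,Y\rangle\big\|_{L^2(\nu)}\le\sqrt{14\zeta}\le4\sqrt\zeta.$$
We have $|\langle P,Y\rangle|\le1$, so these errors add over the $q$ steps. Also $\mathsf S_q\le\mathsf Q_q$ by Jensen's inequality. Thus
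$$\big\|\langle P,Y\rangle^q\big\|_{L^2(\nu)}\le\sqrt2\,(6\kappa)^{q/2}+4q\sqrt\zeta\le2(6\kappa)^{q/2}.$$
By Markov's inequality, the mass in (c) is at most $4(24\kappa/\varepsilon^2)^q=4A^{-q}\le\alpha/(2J)$. □

**Lemma 4.** *If the state is good for $T$, then with probability at least $1-\beta/2$ one of the candidates produced by $T$ is a witness.*

**Proof.** Let $T$ have order $k$. Put $a=\mathbb E\langle F_T,Y\rangle^2$ and $b=\mathbb EN(F_T)$, so that $a>\kappa b$. For one array, let $\hat a$ and $\hat b$ be the corresponding averages over the $h^{k-1}$ choices of probes.

Consider two choices that agree exactly on a set $\mathcal I$ of rows. The expected product of their terms in $\hat a$ is the second moment of the conditional expectation of $\langle F_T,Y\rangle^2$ given the probes in $\mathcal I$. This conditional expectation is the squared norm of a Hilbert-valued function that is affine in each of $2|\mathcal I|$ sketches. By Lemma 1(b), its second moment is at most $2^{16|\mathcal I|}a^2$. Summing over $\mathcal I$,
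$$\mathbb E\hat a^2\le(1+2^{16}/h)^{k-1}a^2\le\tfrac{17}{16}a^2.$$

By Chebyshev's and Markov's inequalities, $\hat a\ge a/2$ and $\hat b\le4b$ hold together with probability at least $1/2$. In that case $\hat a>\kappa\hat b/8$, so some choice gives a witness. All $s$ arrays fail with probability at most $2^{-s}\le\beta/2$. □

**Proof of Theorem 1.** Assume for now that all estimates in training are accurate.

*Length of the lists.* For fixed data, adding a tensor to $\mathcal T_j$ only adds tests. The probability of stopping therefore cannot increase in any state. In a state good for the new tensor, Lemmas 2(a) and 4 show that this probability becomes at most $\beta$, because $\kappa/60-\kappa/200>\kappa/100$. By Lemma 3(b), the total mass of $\nu$ falls by at least $\pi_0-\beta\ge\pi_0/2$. So each list has at most $2/\pi_0$ members, and the final measure $\nu$ of each stage satisfies Lemma 3(c).

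*Correctness.* Fix $U$ of dimension $p\le r$ and run Algorithm 1 on a new task. Except with probability $J\beta/2\le\alpha/2$, all gain estimates are accurate. Each update then lowers $\Psi$ by at least $\kappa/200$. Since $\Psi(0)=\ln(1+d)$ and $\Psi\ge0$, the task stops within $J$ stages.

When it stops, no candidate is a witness. In particular, $\langle P_p,Y\rangle^2\le3\kappa/8\le\varepsilon^2/4$. By Lemma 3(c), summed over the stages, the probability of stopping with $|\langle P_U,Y\rangle|\ge\varepsilon/2$ is at most $\alpha/2$. Outside these two failure events,
$$w^\top P_pw\ge\mathrm{tr}(XP_p)-\varepsilon/2\ge\mathrm{tr}(XP_U)-\varepsilon/2\ge w^\top P_Uw-\varepsilon.$$
The middle step holds because $P_p$ projects onto the leading eigenvectors of $X$. This proves (1).

*Tasks and time.* Put $\Lambda=r\ell/\varepsilon\ge2$. Both $\ln\Lambda$ and $\ln(8J/\alpha)$ are $O(\ell)$, so $q\ln\Lambda=O_\gamma(\ell)$. The numbers $1/\kappa$, $1/\rho$, $q$ and $h$ are all $\Lambda^{O_\gamma(1)}$. Their $q$-th powers are therefore $e^{O_\gamma(\ell)}$, which is polynomial in $d/(\alpha\varepsilon)$. The same follows for $1/\zeta$, $1/\pi_0$, $1/\beta$, the dimensions in Lemma 3(a), the number of searches and the number of tests.

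To estimate the forms, run a fresh task through stage $j$. Record zero unless it stops at that stage. If it does, draw further independent probes and sketches, and use these unbiased estimates:

- for $\bar T^2$, the product of two independent copies of $\hat T$;
- for $\mathbb E\hat T^2$, the value $\hat T^2$;
- for $\langle F_T,Y\rangle^2$, the product $\langle F_T,\hat Y\rangle\langle F_T,\hat Y'\rangle$;
- for $\|F_Tw\|^2$, the value $z^\top F_T^2z'$.

The other terms of $N(F_T)$ are computed directly. Each estimate is a quadratic form in $T$. By Lemma 1, its second moment at a fixed unit tensor is $e^{O(q)}$. By polarization, the same holds for its matrix entries in an orthonormal basis.

An average over $L$ tasks thus has expected squared Frobenius error at most $(\dim\mathcal E_k)^2e^{O(q)}/L$. By Markov's inequality and a union bound, a polynomial $L$ makes all estimates accurate with probability at least $1-\alpha$. Training is aborted if one of the size bounds above is exceeded or some $\tilde{\mathsf Q}_k$ is not positive definite.

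*Examples per task.* A stage uses $sqh=O_\gamma(\ell^3)$ probes for candidates. Each gain is estimated from variables of variance at most $\kappa$, so median of means needs $O_\gamma(\ell/\kappa)$ probes. A training task uses $O(q)$ more. Each probe costs $2m$ examples, and $J=O(\ell/\kappa)$. The total is
$$O_\gamma(\sqrt r\,\ell^4\kappa^{-3})=O_\gamma\big(\sqrt r\,\ell^4\varepsilon^{-6}(r\ell/\varepsilon)^\gamma\big),$$
which is within the stated bound. □

**Proof of Corollary 1.** By Cauchy–Schwarz, $\mathbb E(y\langle x,u\rangle)^4\le420<5^4$. Divide the labels by five, and apply Theorem 1 with accuracy $\varepsilon/100$ and $\alpha=\varepsilon/(100K)$. In the original scale, (3) gives
$$\mathbb E\,\mathrm{err}(w,V_r)\le\mathbb E\min_g\mathrm{err}(w,U_g)+\varepsilon/2.$$

Run least squares in $V_r$ on $n$ fresh examples. For any $r$-dimensional $V$, the part of $w$ outside $V$ acts as independent Gaussian noise. The formula for the mean of an inverse Wishart matrix gives
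$$\mathrm{risk}_n(w,V)=\mathrm{err}(w,V)+\big(\sigma^2+\mathrm{err}(w,V)\big)\frac r{n-r-1}.$$
This is an increasing affine function of $\mathrm{err}(w,V)$ with slope at most two. □

## Appendix B. Proof of Theorem 2

Let $d=2r$ and $\sigma^2=1/2$. Choose one of the two halves of the coordinates uniformly. Give $w$ independent entries $\pm1/\sqrt{2r}$ on that half and zeros elsewhere. Then $\|w\|^2=1/2$ and $\mathbb Eww^\top=I/(4r)$.

Let $L_w$ be the likelihood ratio of $n$ examples relative to the law under which $x$ and $y$ are independent standard Gaussians. Write $\mathbb E_0$ for expectation under that law. For one example, Mehler's formula expands the ratio as
$$\sum_{j\ge0}\|w\|^jH_j(y)H_j(\langle x,w\rangle/\|w\|),$$
where the $H_j$ are orthonormal Hermite polynomials. Hence $\mathbb E_0L_wL_{w'}=(1-u)^{-n}$, where $u=\langle w,w'\rangle$.

For independent $w$ and $w'$, we have $|u|\le1/2$, $\mathbb Eu^4\le3/(16r^2)$ and $\mathbb E\cosh(4nu)\le e^{2n^2/r}$. Moreover,
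$$\big((1-u)^{-n}-1\big)^2\le(e^{2n|u|}-1)^2\le2\cosh(4nu)-2.$$
Put $G=\mathbb E_w[(L_w-1)ww^\top]$. For $n\le\sqrt r/100$, Cauchy–Schwarz gives
$$\mathbb E_0\|G\|_F^2=\mathbb E\big[u^2((1-u)^{-n}-1)\big]\le\frac{\sqrt3}{4r}\sqrt{2e^{2n^2/r}-2}\le\frac{0.01}r.$$
Any rank-$r$ projection $P$ computed from the data therefore has
$$\mathbb E\,w^\top Pw=\tfrac14+\mathbb E_0\langle P,G\rangle\le\tfrac14+\sqrt r\sqrt{0.01/r}=0.35.$$
Subtracting from $\|w\|^2=1/2$ proves the claim. □

## Appendix C. Proof of Theorem 3

Let $D(w)$ be the distance from $w$ to the nearest subspace in the list at the start of a round. Let $D_+(w)$ be this distance at the end of the round.

**Lemma 5.** *If (2) fails at the start of a round, then $\mathbb E_\mu D_+^2\le\mathbb E_\mu D^2-\alpha\varepsilon/2$, except with probability $\alpha^2\varepsilon/3$.*

**Proof.** Fix a violating subspace $U$ before the seeds are drawn. The set $\mathcal B$ of tasks with $D^2>\mathrm{err}(w,U)+\varepsilon$ has mass more than $\alpha$. Write $\mathbb E_{\mathcal B}$ for expectation conditional on $\mathcal B$, and put $C=\mathbb E_{\mathcal B}ww^\top$.

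*Sampling.* A seed from $\mathcal B$ has a second moment matrix between $C$ and $C+I/R$, and $\mathbb E\|z\|^4\le d^2$. Let $\Gamma$ be the average of $zz^\top$ over the seeds from $\mathcal B$. For polynomial $n_1$, Chebyshev's and Markov's inequalities give
$$C-I/R\preceq\Gamma\preceq C+2I/R \tag{C.1}$$
and a polynomial bound on the norms of all seeds, except with probability $\alpha^2\varepsilon/6$.

The matrix $f(w)ww^\top$ is a product of at most $2t$ factors that are linear in $w$. Replacing $w$ in each factor by $yx$ from a different example gives an unbiased estimate, which we symmetrize. Its second moment is $(d/(\alpha\varepsilon))^{O(t)}$. So $(d/(\alpha\varepsilon))^{O(t)}$ fresh tasks per node give the required accuracy at all nodes, except with probability $\alpha^2\varepsilon/6$.

Assume that neither failure occurs. Follow a random path down the tree, choosing each seed independently and uniformly among those from $\mathcal B$. Let $f_t$ be the weight function at depth $t$. We bound its average in two ways.

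*Upper bound.* At a node, put $Z_f=\mathbb E_\mu f$ and $G=(I-\Pi)C_f(I-\Pi)$. Then $\mathrm{tr}\,G\le\mathrm{tr}\,C_f\le Z_f$. By Weyl's inequality, $\|G\|_{\rm op}\le Z_f/R+R^{-t}/2$. The child with seed $z$ has mass $z^\top Gz$. By (C.1), its expected mass is
$$\mathrm{tr}(\Gamma G)\le\|G\|_{\rm op}+2\,\mathrm{tr}(G)/R\le3Z_f/R+R^{-t}/2.$$
Iterating, and using $R\ge6$, gives
$$\mathbb E_{\rm path}\mathbb E_\mu f_t\le(3/R)^t+R^{-t}\le(4/R)^t. \tag{C.2}$$

*Lower bound.* Let $P$ project onto the top $r$ eigenvectors of $C$. Put $\delta(w)=\|w-Pw\|$ and $\lambda(w)=w^\top(PCP)^\dagger w$, where $\dagger$ denotes the pseudoinverse. Then
$$\mathbb E_{\mathcal B}\lambda\le r,\qquad \mathbb E_{\mathcal B}\delta^2\le\mathbb E_{\mathcal B}\,\mathrm{err}(w,U).$$
Almost every $w$ from $\mathcal B$ lies in the range of $C$. For such a $w$ and any node of depth less than $t$, the vector $u=(I-\Pi)w$ has $\|u\|\ge D_+(w)$ and
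$$\|u\|^2=\langle u,w\rangle\le\|u\|\delta+\sqrt{\lambda\,u^\top Cu}.$$
Since $\|u\|^2-\|u\|\delta\ge(\|u\|^2-\delta^2)/2$, it follows that
$$u^\top Cu\ge\theta(w):=\frac{\max\{D_+^2-\delta^2,0\}^2}{4\lambda}.$$
If $\lambda=0$, the numerator vanishes and we set $\theta=0$.

At each step, the weight of $w$ is multiplied by $\langle z,u\rangle^2$. Its conditional mean is $u^\top\Gamma u\ge\max\{\theta-1/R,0\}$. Hence $\mathbb E_{\rm path}f_t(w)\ge\max\{\theta-1/R,0\}^t$.

*Comparison.* Combining this with (C.2) and Jensen's inequality yields $\mathbb E_{\mathcal B}\theta\le5\alpha^{-1/t}/R$. By Cauchy–Schwarz,
$$\mathbb E_{\mathcal B}(D_+^2-\delta^2)\le\sqrt{4\,\mathbb E_{\mathcal B}\lambda\cdot\mathbb E_{\mathcal B}\theta}\le\sqrt{20r\alpha^{-1/t}/R}\le\varepsilon/2.$$
Therefore
$$\mathbb E_{\mathcal B}D_+^2\le\mathbb E_{\mathcal B}\,\mathrm{err}(w,U)+\varepsilon/2\le\mathbb E_{\mathcal B}D^2-\varepsilon/2.$$
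Outside $\mathcal B$ we have $D_+\le D$, and the lemma follows. □

**Proof of Theorem 3.** There are more than $2/(\alpha\varepsilon)$ and at most $3/(\alpha\varepsilon)$ rounds. With probability at least $1-\alpha$, the exception in Lemma 5 never occurs. Since $0\le\mathbb E_\mu D^2\le1$, condition (2) then holds at the start of some round. Adding subspaces preserves it. Each tree has $n_1^{O(t)}$ nodes, which gives the stated costs. □

## Appendix D. Proof of Theorem 4

Index the coordinates by pairs $(j,i)\in\mathbb F_\Delta\times[r]$. A *coloring* $\chi$ consists of maps $\chi_j:[r]\to\mathbb F_\Delta$, one for each $j$, that take every value $r/\Delta$ times. Let $\mathcal C$ be the Reed–Solomon code of evaluations on $\mathbb F_\Delta$ of polynomials of degree less than $k$. It has $K=\Delta^k$ words. Any $k$ coordinates of a uniform codeword are independent and uniform, so every nonzero word of the dual code $\mathcal C^\perp$ has weight more than $k$.

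For $c\in\mathcal C$, let
$$U_c=\mathrm{span}\{e_{j,i}:\chi_j(i)=c_j\},$$
which has dimension $r$. Under the population $\mu_\chi$, draw $c$ uniformly, draw each $i_j$ independently and uniformly from $\chi_j^{-1}(c_j)$, and draw independent signs $b_j$. Set
$$w=\Delta^{-1/2}\sum_jb_je_{j,i_j}\in U_c.$$
Under the reference population $\mu_0$, the $i_j$ are instead independent and uniform in $[r]$. Write $\mathbb E_0$ and $\mathbb E_\chi$ for the two expectations.

**Lemma 6.** *If $\dim V\le\Delta r/4$, then $\mu_0\{\mathrm{err}(w,V)\le1/2\}\le e^{-\Delta/50}$.*

**Proof.** Let $G$ be the principal submatrix of $P_V$ on the chosen coordinates. Then $0\preceq G\preceq I$, and the event in question is $b^\top Gb\ge\Delta/2$. For a standard Gaussian vector $g$,
$$\mathbb E_be^{b^\top Gb/4}=\mathbb E_g\mathbb E_be^{\langle G^{1/2}g,b\rangle/\sqrt2}\le\mathbb E_ge^{g^\top Gg/4}=\det(I-G/2)^{-1/2}\le2^{\mathrm{tr}(G)/2}.$$
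The diagonal entries of $G$ are independent and lie in $[0,1]$. Their means sum to $\dim V/r\le\Delta/4$. Since $2^{x/2}\le1+(\sqrt2-1)x$ on $[0,1]$, Markov's inequality bounds the probability by
$$\exp\big((\sqrt2-1)\Delta/4-\Delta/8\big)\le e^{-\Delta/50}.\qquad\square$$

**Lemma 7.** *There is a family of $\lfloor e^{\sqrt r/200}\rfloor$ colorings such that, for every query $\varphi$, at most $2r^\Delta$ of them satisfy $|\mathbb E_\chi\varphi-\mathbb E_0\varphi|>2r^{-k/16}$.*

**Proof.** Let $\omega$ be a primitive $\Delta$-th root of unity. The likelihood ratio of $\mu_\chi$ to $\mu_0$ is
$$L_\chi=\Delta^{\Delta-k}\,\mathbf 1\{(\chi_j(i_j))_j\in\mathcal C\}=\sum_{a\in\mathcal C^\perp}\omega^{\sum_ja_j\chi_j(i_j)}.$$
For two colorings, put $\psi_j(u,u')=r^{-1}\sum_i\omega^{u\chi_j(i)-u'\chi'_j(i)}$. Then
$$\mathbb E_0(L_\chi-1)(L_{\chi'}-1)=\sum_{a,a'\in\mathcal C^\perp\setminus\{0\}}\ \prod_j\psi_j(a_j,a'_j). \tag{D.1}$$
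We have $\psi_j(0,0)=1$, and $\psi_j(u,u')=0$ if exactly one argument is zero. So only pairs $a,a'$ with the same support contribute.

Choose the family independently and uniformly at random. For $u,u'\ne0$, the quantity $\psi_j(u,u')$ is a mean-zero function of a random permutation of $[r]$. A transposition changes it by at most $4/r$. Azuma's inequality, applied to its real and imaginary parts, gives
$$\Pr\big[|\psi_j(u,u')|>r^{-1/4}\big]\le4e^{-\sqrt r/64}.$$
A union bound over at most $\Delta^3e^{\sqrt r/100}$ cases shows that some family has no such exception. For two different members of that family, the absolute value of (D.1) is at most
$$\sum_{v>k}\binom\Delta v\Delta^{2v}r^{-v/4}\le\sum_{v>k}r^{-v/8}\le r^{-k/8}.$$
Also $\mathbb E_0(L_\chi-1)^2\le\Delta^\Delta$.

Let $\mathcal A$ be the set of members with $\mathbb E_\chi\varphi-\mathbb E_0\varphi>2r^{-k/16}$. If it is nonempty, Cauchy–Schwarz gives
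$$4r^{-k/8}\le\mathbb E_0\Big(\frac1{|\mathcal A|}\sum_{\chi\in\mathcal A}(L_\chi-1)\Big)^2\le\frac{\Delta^\Delta}{|\mathcal A|}+r^{-k/8}.$$
Hence $|\mathcal A|\le\Delta^\Delta r^{k/8}\le r^\Delta$. The same argument applies to $-\varphi$. □

**Proof of Theorem 4.** Let the oracle answer $\mathbb E_0\varphi$ whenever this is a valid answer, and the true mean otherwise. Fix the randomness of the algorithm, and consider its run when all answers are $\mathbb E_0\varphi$. This determines a sequence of queries and a list $\mathcal V$. Add one more query, the indicator $\varphi_*$ of the event $\min_{V\in\mathcal V}\mathrm{err}(w,V)\le1/2$. By Lemma 6, $\mathbb E_0\varphi_*\le1/4$.

By Lemma 7, the fraction of the family for which any of these queries deviates by more than the tolerance is at most
$$\frac{2r^\Delta\,(e^{r^{1/3}}+1)}{\lfloor e^{\sqrt r/200}\rfloor}.$$
Since $\Delta\le r^{1/24}$, this is at most $0.01$ when $r_0$ is large enough. For every other member, the algorithm outputs $\mathcal V$, and
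$$\mathbb E_\chi\varphi_*\le\tfrac14+2r^{-k/16}\le\tfrac12.$$
Its mean error is then at least $1/4$. Averaging over the randomness of the algorithm gives one member for which this happens with probability at least $0.99$. □
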